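# A SHORT PROOF OF THE ENTROPY BOUND FOR CONVEX HULLS

Claude

*Autonomous unpublished manuscript*

Let $B$ be a subset of the unit ball of a real Hilbert space, with packing numbers at most $K\varepsilon^{-\lambda}$ for $0<\varepsilon\le1$. Dudley proved that the metric entropy of its convex hull is $O(\varepsilon^{-t})$ for every $t>s:=2\lambda/(2+\lambda)$. Here this is deduced from one lemma, whose proof computes a variance and counts multisets. Two nets in the lemma give Dudley's theorem. For $\lambda>0$, dyadic nets give the known optimal bound $O(\varepsilon^{-s})$, with an explicit constant. No volume estimate, stratified sampling, induction on covering bounds or Gaussian inequality is needed.

## 0. Introduction

Many classes of functions used in statistics consist of mixtures of functions from a much smaller class, such as the indicators of a Vapnik–Červonenkis (VC) class of sets. To apply entropy criteria for the central limit theorem to the mixtures, one needs to know how much entropy is gained in passing to a convex hull. Theorem 5.1 of Dudley (1987) answers this when the smaller class has polynomial packing numbers. This note gives a short proof of that theorem and of its optimal form.

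Here are the notation and the earlier results. Throughout, $B$ is a nonempty subset of the closed unit ball of a real Hilbert space, and $\operatorname{co}(B)$ is its convex hull. For any set $A$ in the space, $D(\varepsilon,A)$ is the supremum of the sizes of finite subsets of $A$ whose points are pairwise more than $\varepsilon$ apart. The hypothesis to be used is

$$D(\varepsilon,B)\le K\varepsilon^{-\lambda},\qquad 0<\varepsilon\le1, \tag{0.1}$$

which forces $K\ge1$ and $\lambda\ge0$. Put $s:=2\lambda/(2+\lambda)$.

Under (0.1), Dudley bounded $\log D(\varepsilon,\operatorname{co}(B))$ by a multiple of $\varepsilon^{-t}$ for each $t>s$. He divided a net of $B$ into cells, covered the simplex of cell masses by comparing volumes, sorted the cells by mass, and sampled within each cell. Shorter arguments give $\varepsilon^{-s}$ times a logarithmic factor. One balances the number of cells against their radius [Bühlmann and van de Geer (2011), Chapter 14; van de Geer and Lederer (2013), Lemma 6.2]. Another uses the Gaussian entropy integral and the inequalities of Slepian and Sudakov [Bousquet, Koltchinskii and Panchenko (2002)].

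The bound with $t=s$ is due to Ball and Pajor (1990) for sequences tending to $0$ at a power rate. For general sets it is due to van der Vaart and Wellner (1996), Theorem 2.6.9, and Carl (1997). For other proofs and extensions see Carl, Kyrezi and Pajor (1999), Li and Linde (2000), Mendelson (2001) and Steinwart (2004).

The proof below uses Maurey's sampling method [Pisier (1981)] on the differences between successive nets. Averages of $m$ vectors chosen from $N$ given ones take at most $\binom{N+m}{m}$ values. This bound is customarily applied to fine nets, where $m$ is smaller than $N$. But it is symmetric in $m$ and $N$, so it serves equally well for coarse nets, where one can afford to take $m$ much larger than $N$. Thus the coarse scales need no separate argument.

Section 1 proves the sampling lemma and Section 2 the entropy bounds. Section 3 concerns sharpness, and Section 4 gives the sources of the method.

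## 1. Sampling along a chain of nets

**(1.1) LEMMA.** *Let $h<p$ be integers and $r_h,\dots,r_p$ positive numbers with $r_h\ge1$. For $h<j\le p$, suppose $N_j:=D(r_j,B)<\infty$ and let $m_j$ be a positive integer. Then*

$$D(2\rho,\operatorname{co}(B))\le\prod_{h<j\le p}\binom{N_j+m_j}{m_j},\qquad\text{where}\quad \rho:=r_p+\Bigl(\sum_{h<j\le p}\frac{r_{j-1}^2}{m_j}\Bigr)^{1/2}.$$

PROOF. Let $B_h:=\{0\}$. For $j>h$ let $B_j$ consist of $N_j$ points of $B$ pairwise more than $r_j$ apart. By maximality, or by $r_h\ge1$ when $j=h$, there are maps $\pi_j\colon B\to B_j$ with $\|b-\pi_jb\|\le r_j$ for all $b\in B$. For $j>h$ the set
$$V_j:=\{b-\pi_{j-1}b\colon b\in B_j\}$$
has at most $N_j$ elements, each of norm at most $r_{j-1}$. Let $S$ be the set of all sums

$$\sum_{h<j\le p}\frac{v_{j1}+\dots+v_{jm_j}}{m_j},\qquad v_{ji}\in V_j. \tag{1.2}$$

The $j$th term is determined by a multiset of $m_j$ elements of $V_j$. So $\operatorname{card}(S)$ is at most the stated product.

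Given $x\in\operatorname{co}(B)$, write $x=EX$, where the random variable $X$ takes finitely many values, all in $B$. Set $X_p:=\pi_pX$ and $X_{j-1}:=\pi_{j-1}X_j$ for $j=p,\dots,h+1$. The differences $X_j-X_{j-1}\in V_j$ add up to $X_p$. Choose all the $v_{ji}$ independently, each with the law of $X_j-X_{j-1}$, and call the resulting sum (1.2) $Y$. Then $EY=EX_p$, so $\|x-EY\|\le r_p$. Variances of independent vectors add, so

$$E\|Y-EY\|^2\le\sum_{h<j\le p}r_{j-1}^2/m_j.$$

Hence some value of $Y$ is within $\rho$ of $x$. The closed balls of radius $\rho$ centered in $S$ therefore cover $\operatorname{co}(B)$, and none contains two points more than $2\rho$ apart. □

## 2. Metric entropy of convex hulls

Two nets are enough for Dudley's theorem.

**(2.1) THEOREM** [Dudley (1987), Theorem 5.1]. *If (0.1) holds and $t>s$, then for some $C=C(K,\lambda,t)<\infty$,*

$$D(\varepsilon,\operatorname{co}(B))\le\exp(C\varepsilon^{-t}),\qquad 0<\varepsilon\le1.$$

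PROOF. In Lemma 1.1 take

$$r_0=1,\quad r_1=\varepsilon^{2/(2+\lambda)},\quad r_2=\varepsilon,\qquad m_1=\lceil\varepsilon^{-2}\rceil,\quad m_2=\lceil\varepsilon^{-s}\rceil.$$

Then $2\rho\le2(1+\sqrt2)\varepsilon<5\varepsilon$ and $N_1\le K\varepsilon^{-s}$. Since $\binom{a+b}{a}=\binom{a+b}{b}\le(1+b)^a$,

$$D(5\varepsilon,\operatorname{co}(B))\le(1+m_1)^{N_1}(1+N_2)^{m_2}\le(3\varepsilon^{-2})^{K\varepsilon^{-s}}(2K\varepsilon^{-\lambda})^{2\varepsilon^{-s}}.$$

The logarithm of the right side is at most $C'(K,\lambda,t)\varepsilon^{-t}$. Now replace $\varepsilon$ by $\varepsilon/5$. □

With dyadic nets, the same lemma gives $t=s$.

**(2.2) THEOREM.** *If (0.1) holds with $\lambda>0$, then*

$$\log D(\varepsilon,\operatorname{co}(B))\le C_\lambda K^{2/(2+\lambda)}\varepsilon^{-s},\qquad 0<\varepsilon\le1,$$

*where $C_\lambda$ depends only on $\lambda$. For $\lambda\ge1$ one can take $C_\lambda=200(4\lambda+18)$.*

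PROOF. Let $n=2^p$ be the least power of $2$ with $n\ge(10K^{1/\lambda}/\varepsilon)^s$, and let $\delta:=(K/n)^{1/\lambda}$. Since $1/s=1/2+1/\lambda$,

$$\delta/\sqrt n\le\varepsilon/10\qquad\text{and}\qquad 1\le n\le200K^{2/(2+\lambda)}\varepsilon^{-s}. \tag{2.3}$$

Let $r_j:=2^{-j}\delta$ for $j\in\mathbb Z$, and let $h$ be the largest integer with $r_h\ge1$. Then $h<p$, because $r_p=\delta/n<1$. For $h<j\le p$ we have $N_j\le n2^{\lambda j}$ by (0.1). Apply Lemma 1.1 with the integers

$$m_j:=n2^{-j}\quad(j\ge0),\qquad m_j:=n8^{|j|}\quad(j<0).$$

In both cases $r_{j-1}^2/m_j=4\cdot2^{-|j|}\delta^2/n$. Thus
$$\rho\le(1+\sqrt{12})\,\delta/\sqrt n\le\varepsilon/2.$$

It remains to bound the product in the lemma. For any $u>0$, the binomial theorem gives

$$\log\binom{a+b}{a}\le\log\frac{(1+u)^{a+b}}{u^b}\le a\log(1+u)+\frac bu.$$

Take $u=2^{(\lambda+3)|j|}$, with $(a,b)=(m_j,N_j)$ if $j\ge0$ and $(a,b)=(N_j,m_j)$ if $j<0$. Then $a$ and $b/u$ are both at most $n2^{-c|j|}$, where $c:=\min(1,\lambda)$. Also $\log(1+u)\le1+(\lambda+3)|j|$. So

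$$\log D(\varepsilon,\operatorname{co}(B))\le n\sum_{j\in\mathbb Z}2^{-c|j|}\bigl(2+(\lambda+3)|j|\bigr).$$

The series converges, and its sum is $4\lambda+18$ when $\lambda\ge1$. The bound on $n$ in (2.3) finishes the proof. □

The application to empirical processes goes as in Dudley (1987). For a nonempty class $\mathscr G$ of measurable functions, let $D^{(2)}(\varepsilon,\mathscr G)$ be the supremum of its packing numbers in $L^2(Q)$ over all laws $Q$ with finite support. Let $\mathscr H(\mathscr G)$ be the smallest class which includes $\operatorname{co}(\mathscr G\cup-\mathscr G)$ and is closed under pointwise limits of sequences.

**(2.4) COROLLARY.** *Suppose $|g|\le1$ for all $g\in\mathscr G$, and $D^{(2)}(\varepsilon,\mathscr G)\le K\varepsilon^{-\lambda}$ for $0<\varepsilon\le1$, where $\lambda>0$. Then*

$$\log D^{(2)}(\varepsilon,\mathscr H(\mathscr G))\le C_\lambda(2K)^{2/(2+\lambda)}\varepsilon^{-s},\qquad 0<\varepsilon\le1.$$

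*Hence any subclass $\mathscr F$ of a constant multiple of $\mathscr H(\mathscr G)$ satisfies Pollard's entropy condition*
$$\int_0^1\bigl(\log D^{(2)}(\varepsilon,\mathscr F)\bigr)^{1/2}\,d\varepsilon<\infty.$$

PROOF. Fix $Q$. In $L^2(Q)$ the set $B:=\mathscr G\cup-\mathscr G$ satisfies (0.1) with $2K$ in place of $K$, and $\mathscr H(\mathscr G)$ lies in the closure of $\operatorname{co}(B)$. Taking the closure does not change $D$, which is defined by strict inequalities. So Theorem 2.2 applies. The integral is finite because $s<2$. □

If $0\le g\le1$ for all $g\in\mathscr G$ and the subgraphs of these functions form a VC class, then the hypothesis of Corollary 2.4 holds for some $K$ and $\lambda$ [Pollard (1984), Chapter II, Lemmas 25 and 36]. This recovers Dudley's conclusion for the corresponding VC subgraph hull classes.

**(2.5) EXAMPLE.** Let $\mathscr G$ consist of the indicators of a class of measurable sets of VC dimension $d\ge1$. Haussler (1995) proved that $D^{(2)}(\varepsilon,\mathscr G)\le e(d+1)(2e/\varepsilon^2)^d$ for $0<\varepsilon\le1$. Here $\lambda=2d$ and $(2K)^{2/(2+\lambda)}=2e(d+1)^{1/(d+1)}<8$. So for an absolute constant $A$,

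$$\log D^{(2)}(\varepsilon,\mathscr H(\mathscr G))\le A\,d\,\varepsilon^{-2d/(d+1)},\qquad 0<\varepsilon\le1.$$

## 3. Sharpness of the bounds

Let $e_1,e_2,\dots$ be orthonormal. The first example is standard; compare Dudley (1967), Proposition 6.12.

**(3.1) EXAMPLE.** For $\lambda>0$, the set $B:=\{0\}\cup\{i^{-1/\lambda}e_i\colon i\ge1\}$ satisfies (0.1) with $K=1+2^\lambda$. For each $n$, its convex hull contains the cube $\{0,n^{-1-1/\lambda}\}^n$ in the first $n$ coordinates. By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of this cube. So at least $e^{n/8}$ vertices can be chosen to differ pairwise in more than $n/4$ coordinates. This gives
$$\log D\bigl(\tfrac12n^{-1/s},\operatorname{co}(B)\bigr)\ge n/8,$$
so the order $\varepsilon^{-s}$ in Theorem 2.2 cannot be lowered.

**(3.2) REMARK.** The linear growth of $C_\lambda$ as $\lambda\to\infty$ cannot be lowered either. For a positive integer $\lambda$, let $B$ consist of $K=2^\lambda$ orthonormal vectors. Then (0.1) holds and $K^{2/(2+\lambda)}<4$, while $\log D(1,\operatorname{co}(B))\ge\lambda\log2$.

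## 4. Notes on the method

The ingredients of Lemma 1.1 are not mine. The sampling is Maurey's. Its combination with a count of multisets appears in Carl (1985) and in van der Vaart and Wellner (1996), Lemma 2.6.11. Writing a point as a sum of differences between nets is chaining. It was applied to convex hulls by van der Vaart and Wellner, by Carl, Kyrezi and Pajor, and by Li and Linde. The random vector $Y$ is a multilevel Monte Carlo estimator in the sense of Heinrich (2001) and Giles (2008).

The closest elementary proof of the optimal order known to me is that of van der Vaart and Wellner. It has two inductions: one treats the coarse nets with the help of a finite-dimensional volume estimate, and the other treats the fine nets. Theorem 1.1 of Steinwart (2004) is a general multilevel inequality, in which the coarse scales again enter through a separate term.

The contribution here is to sample the coarse nets too, with more samples than points. In Theorem 2.1 this replaces both the covering of the simplex of cell masses and the allocation of samples among cells. In Theorem 2.2 it replaces the two inductions and the volume estimate by one explicit choice of sample sizes.

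The orders in $\varepsilon$ in both theorems were known. I have not seen the linear dependence on $\lambda$ in Theorem 2.2 stated elsewhere. It bears on a remark of van de Geer and Lederer (2013) that, for large $\lambda$, a simple bound with a logarithmic factor may be preferable to the more involved bounds without one.
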